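# From Soft Constraints to Hard Ones

Claude

*Autonomous unpublished manuscript*

## An Entropic Carathéodory Theorem for Data Mining Results

**Abstract.** A data mining result singles out the datasets that exhibit it. These are hard to work with, so results are compared and ranked through Maximum Entropy models, which exhibit a result only on average. In this paper we determine the worst-case cost of turning such a model back into actual datasets.

Consider any product distribution over $N$ units, such as cells or rows, and any $k$ additive statistics with terms in $[0,1]$. We draw, in expected polynomial time, a dataset that has exactly the marginals of the model, reproduces every statistic to within $O(\sqrt k)$, and has lost at most $\frac k2\log^+(N/k)+5k$ nats of entropy. The leading term, including its constant, and the order of the tolerance are optimal. The bound needs no regularity assumptions and does not depend on how many values a unit can take. It hence covers noisy tiles, itemset frequencies, and real-valued data alike.

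Behind this is an entropic form of Carathéodory's theorem, which holds for every polytope whose faces have small codimension. As applications, we show that the distance of Tatti and Vreeken approximates a distance defined by counting datasets, and we obtain balanced sampling designs and random graph factors of nearly maximum entropy.

## 1 Introduction

What does a data mining result tell us about the data? Tatti and Vreeken (2012) answer that it rules out the datasets on which it does not hold, and that two results are similar if they leave us with similar datasets. This lets us compare a clustering to a set of itemsets. As counting the remaining datasets is difficult, they replace them by a Maximum Entropy model and compare the models instead. The same replacement underlies the work of De Bie (2011) on subjective interestingness.

The replacement changes the meaning of a result. A result is a *hard* constraint: this tile contains so many ones. In the model it is a *soft* constraint, which holds in expectation, and a sample typically misses it by about the square root of the size of the tile. For the model to stand in for the datasets, we should be able to enforce the constraints without changing the model much.

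For row and column margins this is known to be possible (Barvinok 2010). Mined patterns, however, overlap arbitrarily, and they push the model towards probabilities of 0 and 1, where central limit approximations fail. In fact, we will see that logarithmically many tiles can leave just two datasets, while their model is the uniform distribution.

In this paper we show that a small and unavoidable amount of slack removes the problem for all additive results. We view a result with $k$ statistics as a polytope of models. Its vertices are datasets, except for at most $k$ undecided units. By Carathéodory's theorem, every model in the polytope is an average of vertices. We prove that this average can be chosen to retain all but

$$\frac k2\log^+\frac Nk+5k$$

nats of the entropy of the model, and we give an algorithm that samples from it.

The bound does not depend on the number of states of a unit. We may therefore take whole rows as units, and so treat itemset frequencies, attribute-value combinations, Lazarus counts, and correlations in real-valued data, which Tatti and Vreeken left for future work. Moreover, $k$ only has to bound the number of independent constraints that are tight at any one point, so the polytope may have exponentially many facets.

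The paper is organised as follows. Section 2 fixes notation, and Section 3 describes results as polytopes. Section 4 contains the main theorem, the algorithm, and the lower bounds. We return to comparing results in Section 5, and give further applications in Section 6. Related work is in Section 7, followed by discussion and conclusions in Sections 8 and 9. The proofs are in Appendix A.

## 2 Preliminaries

A *dataset* $x=(x_1,\dots,x_N)$ consists of $N$ *units*, where unit $i$ takes a *state* in a set $S_i$. Except in Theorem 3 these sets are finite, and we write $M=\sum_i|S_i|$. An $n$-by-$m$ binary matrix can be seen as $nm$ cells with two states each, or as $n$ rows with $2^m$ states each.

A *model* $q$ is a product distribution over datasets. We identify it with the vector $(q_{is})\in\mathbb R^M$, where $q_{is}$ is the probability that unit $i$ is in state $s$, and we write $q_i$ for the distribution of unit $i$. A unit is *undecided* if more than one of its states has positive probability. A dataset is a model without undecided units. The entropy and the *impurity* of a model are

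$$H(q)=-\sum_{i,s}q_{is}\log q_{is}\qquad\text{and}\qquad G(q)=\sum_{i,s}q_{is}(1-q_{is})\le N .$$

For a random dataset $X$, we write $H(X)$ for the entropy of its distribution, and $KL(X\,\|\,p)$ for the Kullback–Leibler divergence of this distribution from $p$. If $X$ *has marginals* $p$, that is, $X_i\sim p_i$ for all $i$, then

$$KL(X\,\|\,p)=H(p)-H(X).\tag{1}$$

A *rounding* of a random model $V$ is any random dataset $X$ with $\Pr(X_i=s\mid V)=V_{is}$ for all $i$ and $s$. The units need not be rounded independently.

Logarithms are natural, $0\log0=0$, and $\log^+g=\log\max(g,1)$. For an integer $k\ge1$ we write

$$L_k(g)=\frac k2\log^+\frac gk+5k .$$

Running times count operations on real numbers, including square roots.

## 3 Results as Polytopes of Models

We consider results that report $k$ *additive statistics*,

$$\Phi(x)=\sum_{i=1}^N\phi_i(x_i),\qquad\phi_i:S_i\to\mathbb R^k .$$

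The expected value under a model, $\Phi(q)=\sum_{i,s}q_{is}\phi_i(s)$, is linear in $q$. Many results have this form.

- *Noisy tiles.* A tile is a set of rows times a set of columns. Its number of ones is additive over cells. Tatti and Vreeken (2012) express margins, clusterings, and subspace clusters by tiles.
- *Itemsets and attribute-value combinations.* The number of rows that contain a given combination is additive over rows. We do not have to say which rows these are.
- *Lazarus counts.* The number of zeros between the first and last one of a row, summed over the rows, is additive over rows.
- *Real-valued data.* Sums of attributes and of their products, over any set of rows, are additive over rows. They determine means, variances, and correlations.

A result $\mathcal T$ that reports $\Phi(x)=b$ defines the polytope $P(\mathcal T)$ of all models $q$ with $\Phi(q)=b$. Replacing a distribution by the product of its marginals preserves the expectation of $\Phi$ and does not decrease entropy. The Maximum Entropy distribution of $\mathcal T$ is hence the model in $P(\mathcal T)$ of largest entropy. We denote this entropy by $H(\mathcal T)$.

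More generally, let $P$ be any polytope of models. For $q\in P$ we define two linear spaces,

$$E_q=\Big\{y\in\mathbb R^M\ \Big|\ y_{is}=0\text{ if }q_{is}=0,\text{ and }\sum_sy_{is}=0\text{ for all }i\Big\},$$

$$K_q=\{y\in\mathbb R^M\mid q+ty\in P\text{ and }q-ty\in P\text{ for some }t>0\}.$$

The first contains the directions in which we can move both ways and remain a model. The second, $K_q\subseteq E_q$, contains the directions of the smallest face of $P$ that contains $q$. We define the *rank* of $P$ as the maximum of $\dim E_q-\dim K_q$ over $q\in P$.

**Lemma 1.** *A polytope obtained by restricting each of $k$ additive statistics to a value, or to a closed interval, has rank at most $k$. A vertex $v$ of any polytope of rank at most $k$ satisfies $\sum_i(|\operatorname{supp}v_i|-1)\le k$.*

*Proof.* Every $y\in E_q$ with $\Phi(y)=0$ lies in $K_q$, which gives the first claim. The sum in the second claim equals $\dim E_v$, and $K_v=\{0\}$. ∎

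In particular, a vertex has at most $k$ undecided units. This is the usual proof of the Shapley–Folkman lemma.

**Example 1.** Take one tile of $N$ cells, half of which are ones. The polytope has rank 1, its vertices are the datasets with $N/2$ ones, and the Maximum Entropy model $p$ is uniform. We can write $p$ as an average of one dataset and its complement, which retains only $\log2$ nats. Pairing up the cells, and placing a one at random in each pair, retains half of the entropy. The uniform distribution over all vertices loses only about $\frac12\log N$ nats.

## 4 Building Datasets from Models

Example 1 shows that it matters how we decompose a model into vertices. Our main theorem states that a good decomposition always exists.

**Theorem 1 (Entropic Carathéodory theorem).** *Let $P$ be a polytope of models of rank at most $k$, and let $p\in P$. There is a random vertex $V$ of $P$ with $\mathbb EV=p$, such that every rounding $X$ of $V$ has marginals $p$ and satisfies*

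$$KL(X\,\|\,p)=H(p)-H(X)\le L_k(G(p))\le\frac k2\log^+\frac Nk+5k .$$

*If $P$ is given by a list of linear constraints, Algorithm 1 draws $V$ in expected time polynomial in $M$ and the length of the list.*

*Proof.* See Appendix A. ∎

The algorithm is a random walk in $P$. At a model $q$ we equip $E_q$ with the Fisher inner product

$$\langle y,z\rangle=\sum_{i,s:\ q_{is}>0}\frac{y_{is}z_{is}}{q_{is}} .$$

For each of the $M$ pairs $(i,s)$, let $v^{is}\in E_q$ be the vector that is zero outside unit $i$ and has entries

$$v^{is}_{ir}=\sqrt{q_{is}}\,\big(\mathbf 1[r=s]-q_{ir}\big),\qquad r\in S_i .$$

This vector pushes unit $i$ towards state $s$. Let $y^{is}$ be its orthogonal projection onto $K_q$, which adds the smallest correction that respects the constraints. For $y\in K_q$, let $t(q,y)$ be the largest $t$ such that both $q+ty$ and $q-ty$ lie in $P$, with $t(q,0)=\infty$.

> **Algorithm 1:** Ripen, walks from a model to a vertex.
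>
> **input:** polytope $P$ of rank at most $k$, model $p\in P$
> **output:** a random vertex of $P$
>
> 1. $q\leftarrow p$; $\ \varepsilon\leftarrow1/(3M)$; $\ h\leftarrow\varepsilon^4/M$; $\ \ell\leftarrow\log^+(G(p)/k)$
> 2. **repeat** lines 3–4 for $\lceil\ell/h\rceil+3/h$ rounds
> 3. $\quad$ **while** some $(i,s)$ has $t(q,y^{is})<\varepsilon$ **do** $q\leftarrow q\pm t(q,y^{is})\,y^{is}$
> 4. $\quad$ draw $(i,s)$ uniformly; $\ q\leftarrow q\pm\varepsilon^2y^{is}$
> 5. **while** $K_q$ contains some $y\ne0$ **do** $q\leftarrow q\pm t(q,y)\,y$
> 6. **return** $q$
>
> Every $\pm$ is a fresh fair sign. The vectors $y^{is}$ always refer to the current $q$. The choices in lines 3 and 5 follow any fixed rule.

The idea of the proof is as follows. The entropy that a move removes from the pushed unit is not lost, as it shows up as randomness of the final dataset. Only the corrections to the other units can waste entropy. They lie in a space of dimension at most $k$, and so, if a round takes time $h$, they waste at most about $k/2$ nats per unit of time. After time $\log^+(N/k)+3$ the expected remaining entropy is below $3k$, *however many states there are*. We can afford to lose all of that.

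**Example 2.** Take $k$ disjoint copies of the tile in Example 1, each of even area $a$. The vertices are datasets, $G(p)=ka/2$, and the number of vertices is $\binom a{a/2}^k\le2^{ka}(\pi a/2)^{-k/2}$. Every random vertex hence loses at least $\frac k2\log(\pi G(p)/k)$ nats. So only the term $5k$ in Theorem 1 can be improved.

If all vertices are datasets, we can take $X=V$, and the constraints hold exactly. For tiles this happens when they form two laminar families, since the constraint matrix is then totally unimodular. An example is a clustering with its column means, together with row and column margins.

**Corollary 1.** *Let $P$ have rank at most $k$, and let all its vertices be datasets. If $p$ has maximum entropy in $P$, then the logarithm of the number of vertices lies between $H(p)-L_k(G(p))$ and $H(p)$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, the marginals of a uniformly random vertex lie in $P$, and entropy is subadditive. ∎

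In general we still have to round the undecided units. Since Theorem 1 holds for every rounding, we are free to pick an accurate one.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\phi_i:S_i\to[0,1]^k$ satisfy $\|\phi_i(s)-\phi_i(r)\|_1\le\omega$ for all $i,s,r$, and let*

$$\delta=1+\min(C\sqrt k,\,2\omega).$$

*For every model $p$ we can draw, in expected time polynomial in $M$ and $k$, a dataset $X$ with marginals $p$ such that*

$$KL(X\,\|\,p)\le L_k(G(p))\qquad\text{and always}\qquad\|\Phi(X)-\Phi(p)\|_\infty\le\delta .$$

*Proof.* See Appendix A. ∎

In other words, the error no longer grows with the size of the data. For tiles, $\omega$ is the largest number of tiles that share a cell. Tiles of only ones or only zeros need not be counted in $k$, as the marginals already enforce them.

**Example 3.** The *DNA* data used by Tatti and Vreeken (2012) has $N=4590\cdot392$ cells, so $G(p)\le N/2<900\,000$. Enforcing any 100 noisy tiles costs less than 960 nats. That is less than the information, relative to the uniform model, in a single tile of 1400 ones.

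When units are rows, we cannot list their states. Because the entropy bound does not depend on $M$, it suffices that we can sample them.

**Theorem 3.** *Let $p_1,\dots,p_N$ be distributions on arbitrary measurable spaces, with product $p$. Let the $\phi_i$ be measurable and otherwise as in Theorem 2, and let $0<\gamma<1$. Given only samples from the $p_i$ and evaluations of the $\phi_i$, we can draw a dataset $X$ with marginals $p$ such that*

$$KL(X\,\|\,p)\le L_k(N)\qquad\text{and}\qquad\Pr\big(\|\Phi(X)-\Phi(p)\|_\infty>\delta+1\big)\le\gamma .$$

*The expected time is polynomial in $N$, $k$, and $\log(1/\gamma)$.*

*Proof.* See Appendix A. ∎

Allowing a tolerance of $O(\sqrt k)$ does not lower the worst-case cost. To see this, let each row consist of $k$ fair bits, and let $\Phi$ be the column sums. Under $p$, all sums are within $\delta$ of their means with probability at most $((2\delta+1)/\sqrt N)^k$. Any $X$ that always meets a tolerance $\delta=O(\sqrt k)$ thus has $KL(X\,\|\,p)\ge\frac k2\log(N/k)-O(k)$.

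Next, we show that the tolerance itself is necessary, even for tiles.

**Theorem 4.** *Let $2\le r\le n$ and $m$ be powers of two. There is an $n$-by-$m$ binary dataset $D$ with $k\le r+4\log_2(nm)$ tiles, each half full of ones, with the following property. If the number of ones of a dataset $x$ is within an integer $\tau$ of that of $D$ in every tile, then $x$ differs from $D$, or from the complement of $D$, in at most a fraction $22\tau^2/r$ of the cells.*

*Proof.* See Appendix A. ∎

The Maximum Entropy model of these tiles is uniform, so it regards them as carrying no information. Yet for $r=2$ and $\tau=0$, logarithmically many tiles leave exactly two datasets.

If instead $r\ge4\log_2(nm)$ and $\tau\le\sqrt k/20$, the fraction is at most $0.11$, which leaves at most $2\cdot2^{nm/2}$ datasets. As the tolerance grows from $\sqrt k/20$ to $1+C\sqrt k$, the cost of enforcing these tiles hence drops from at least $(nm/2-1)\log2$ to at most $L_k(nm)$.

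## 5 Comparing Results by Their Datasets

We can now connect the distance of Tatti and Vreeken (2012) to the idea that motivated it. Let $\mathcal T$, $\mathcal U$, and $\mathcal B$ be sets of additive statistics, with values measured on the same dataset. Here $\mathcal B$ is the background knowledge. Write $\mathcal M=\mathcal T\cup\mathcal U\cup\mathcal B$. By their Corollary 2, their distance equals

$$d(\mathcal T,\mathcal U;\mathcal B)=\frac{H(\mathcal T\cup\mathcal B)+H(\mathcal U\cup\mathcal B)-2H(\mathcal M)}{H(\mathcal B)-H(\mathcal M)}\tag{2}$$

whenever the denominator is positive. They consider tiles, and we take (2) as the definition for other statistics.

Theorem 4 shows that $H$ need not be close to the logarithm of the number of exact matches. Suppose that $\mathcal M$ has $k$ statistics, where $1\le k\le N$. We say that a dataset *fits* $\mathcal A\subseteq\mathcal M$ if some model in $P(\mathcal A)$ agrees with it on all but at most $k$ units. For tiles, this means that we can match the frequencies exactly by overwriting $k$ cells with values in $[0,1]$.

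Let $c(\mathcal A)$ be the logarithm of the number of datasets that fit $\mathcal A$. We define the *counting distance* $d_\#$ by (2), with $c$ in place of $H$.

**Theorem 5.** *Let every unit have at most $A$ states, and let $\theta=k\big(\frac32\log\frac Nk+\log A+6\big)$. Then for every $\mathcal A\subseteq\mathcal M$,*

$$H(\mathcal A)-L_k(N)\le c(\mathcal A)\le H(\mathcal A)+k\log\frac{eNA}k .$$

*If the joint information $I=H(\mathcal B)-H(\mathcal M)$ exceeds $\theta$, then*

$$|d_\#(\mathcal T,\mathcal U;\mathcal B)-d(\mathcal T,\mathcal U;\mathcal B)|\le\frac{4\theta}{I-\theta}.$$

*Proof.* See Appendix A. ∎

The two distances thus nearly agree as soon as the results convey much more than $\log(NA)$ nats per statistic of $\mathcal M$. As the theorem holds for all results and all data, it does not matter that the results were mined from the data they describe.

## 6 Applying the Walk

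In this section we consider two settings in which we need the datasets themselves.

### 6.1 Randomisation and Balanced Sampling

To decide whether a new pattern is explained by earlier results, Hanhijärvi et al. (2009) generate random datasets that preserve those results. Theorems 2 and 3 give such a generator for any additive results whose model we can sample.

The generator is consistent with the model in the following sense. For any set $\Omega$ of datasets with $0<p(\Omega)<1$, the data processing inequality gives

$$\Pr(X\in\Omega)\le\frac{L_k(N)+\log2}{\log(1/p(\Omega))}.$$

A pattern whose self-information under the model is much larger than $L_k(N)$ is therefore also rare among the randomised datasets.

Survey statisticians face the same problem. They draw a sample of expected size $\nu$, with given inclusion probabilities, that is balanced on $k$ real-valued covariates. The cube method (Deville and Tillé 2004) first moves to a vertex of the balancing polytope, and then rounds. Tillé and Wilhelm (2017) ask for a balanced design of maximum entropy.

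Let us use Ripen for the first phase, followed by any rounding. The inclusion probabilities remain exact, and as before at most $k$ units have to be rounded. Since $G(p)\le2\nu$, the entropy is within $L_k(2\nu)$ of that of independent sampling, which has the largest entropy among all designs with these inclusion probabilities.

### 6.2 Graph Data

Suppose the data is a graph on $n$ vertices, and that we know its degrees, as well as some edges and non-edges. After removing the known edges, the possible datasets are the *$f$-factors* of a graph $\Gamma$, that is, its spanning subgraphs in which each vertex $u$ has degree $f(u)$. The units are the edges of $\Gamma$. The convex hull of the $f$-factors can have exponentially many facets, but its rank is small.

**Theorem 6.** *Let $P$ be the convex hull of the $f$-factors of a graph on $n$ vertices, and let $\bar f$ be the average of $f$. Then $P$ has rank at most $3n$. Every $p\in P$ is the vector of marginals of a random $f$-factor $X$ with*

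$$H(X)\ge H(p)-n\Big(\frac32\log^+\frac{\bar f}3+15\Big).$$

*Proof.* See Appendix A. ∎

For example, let $\Gamma$ be $d$-regular, let $f=r$ with $1\le r\le d/2$, and suppose that the constant vector $r/d$ lies in $P$. By concavity this vector has maximum entropy. The logarithm of the number of $r$-factors is therefore

$$(1-o(1))\,\frac{nd}2\,\eta(r/d)\qquad\text{as }d\to\infty,$$

uniformly in $\Gamma$ and $r$, where $\eta$ is the binary entropy. Barvinok (2013) gives a cut condition under which the vector lies in $P$, and deduces that there are exponentially many $r$-factors. Theorem 6 identifies the exponent for large $d$.

## 7 Related Work

To our knowledge, no earlier rounding method comes with a loss of $O(k\log N)$ nats for arbitrary constraints and arbitrary state spaces. Several special cases, however, are well studied.

In data mining, Gionis et al. (2007) preserve margins by swap randomisation. Hanhijärvi et al. (2009) add clusterings and itemset frequencies, treating the latter as soft constraints in a Markov chain. De Bie (2011) proposes Maximum Entropy models as an analytical alternative.

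Entropy bounds on the number of binary matrices with given margins are due to Barvinok (2010) and Gurvits (2015). Leake and Mohammadi Yekta (2026) prove bounds for all totally unimodular systems. Barvinok and Hartigan (2010) obtain Gaussian approximations for general linear systems under regularity conditions. Oikonomou and Grünwald (2016) give explicit entropy concentration bounds for identical units and relative tolerances. Where they apply, the specialised counting estimates can be more precise than Corollary 1.

Closest to Theorem 1 are the entropy bounds of Anari et al. (2018) for matroids and their intersections, and the proof of their perfect matching conjecture by OpenAI (2026). The latter shows that the perfect matching polytope on $2m$ vertices has rank at most $3m-2$, and turns this into an entropy bound by a trace estimate at a maximiser of the entropy deficit. The link between face codimension and entropy thus appears there first. With their rank bound, Theorem 1 recovers a loss of $O(m)$, with a worse constant. What we add is a bound for all polytopes, including those with fractional vertices, together with the optimal leading term, independence of the number of states, and a sampler.

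For balanced sampling with 0–1 covariates, de Azevedo and Gölz (2026) compute maximum entropy designs by dynamic programming. Their method meets the constraints exactly, but its worst-case time is exponential in the number of constraints.

From a technical point of view, Ripen belongs to the family of walks that keep tight constraints tight (Beck and Fiala 1981; Deville and Tillé 2004; Lovett and Meka 2015). Bansal (2019) designs such a walk so that its output obeys concentration bounds. Without the projection, our walk is a discretised Wright–Fisher diffusion. Tracking entropy along a martingale of distributions is an idea from stochastic localisation (Eldan 2020), where it serves to decompose a given measure into nearly independent parts. The final rounding in Theorem 2 is that of Lovász et al. (1986).

## 8 Discussion

Our guarantee concerns entropy and marginals. We do not claim that the output is close to uniform in total variation, and so Ripen does not give exact conditional $p$-values. Theorem 1 is optimal in the worst case, but a particular polytope may allow a smaller loss.

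We chose the step size to keep the proof short. The resulting $O(M^5\log(eN))$ rounds are too many for practical use, and we report no experiments. We also assume that the model is given. For itemset frequencies, inference in the Maximum Entropy model is itself hard in general (Tatti 2006), and our results do not change this.

Finally, the statistics must be additive over a common set of units. Properties that couple the rows, such as nestedness, are covered only when they can be described by a polytope of small rank.

## 9 Conclusion

We showed that $k$ additive statistics can be enforced on any product model, in polynomial time and with exact marginals, at a cost of at most $\frac k2\log^+(N/k)+5k$ nats. In the worst case a tolerance of order $\sqrt k$ is necessary and sufficient, and the leading term of the cost cannot be improved. Comparing informative results by their Maximum Entropy models is hence, up to an explicit error, the same as comparing them by the datasets that fit them.

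## A Proofs for Theorems

We need two lemmas for Theorem 1. Throughout, $\|\cdot\|$ is the Fisher norm at the current model $q$, and sums that divide by an entry of $q$ run over its positive entries.

**Lemma 2.** *Let $q\in P$, where $P$ has rank at most $k$. Then $\|y^{is}\|\le1$ for all $(i,s)$, and*

$$\sum_{i,s}\|v^{is}-y^{is}\|^2\le k.\tag{3}$$

*Moreover, for any weights $w_{jr}\in[0,1]$,*

$$\sum_{i,s}\sum_{j,r}w_{jr}\frac{(y^{is}_{jr})^2}{q_{jr}}\ \ge\sum_{j,r:\ q_{jr}>0}w_{jr}(1-q_{jr})-k.\tag{4}$$

*Proof.* If $q_{is}=0$, then $v^{is}=0$. Otherwise $\|v^{is}\|^2=1-q_{is}$. Projection does not increase the norm, which gives the first claim.

For $z\in E_q$ and $q_{is}>0$ we have $\langle v^{is},z\rangle=z_{is}/\sqrt{q_{is}}$, because the entries of $z$ in unit $i$ sum to zero. Hence $\sum_{i,s}\langle v^{is},z\rangle^2=\|z\|^2$. By the spectral theorem, every self-adjoint operator $B$ on $E_q$ then satisfies

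$$\sum_{i,s}\langle v^{is},Bv^{is}\rangle=\operatorname{tr}B.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $K_q$ in $E_q$. Then $\operatorname{tr}\Pi\le k$ and $v^{is}-y^{is}=\Pi v^{is}$. Taking $B=\Pi$ gives (3).

Let $W$ be the self-adjoint operator on $E_q$ with $\langle z,Wz\rangle=\sum_{j,r}w_{jr}z_{jr}^2/q_{jr}$. Its eigenvalues lie in $[0,1]$. By (5), the left side of (4) equals

$$\operatorname{tr}\big((1-\Pi)W(1-\Pi)\big)=\operatorname{tr}W-\operatorname{tr}(\Pi W\Pi)\ge\operatorname{tr}W-k .$$

Using (5) once more,

$$\operatorname{tr}W=\sum_{j,r}\frac{w_{jr}}{q_{jr}}\sum_sq_{js}\big(\mathbf 1[r=s]-q_{jr}\big)^2=\sum_{j,r:\ q_{jr}>0}w_{jr}(1-q_{jr}).\qquad∎$$

We call a move in line 4 of Algorithm 1 *regular*, and a move in line 3 or 5 a *boundary move*. Every move stays in the smallest face that contains $q$, so $\dim K_q$ never increases. In a boundary move, at least one of the two signs leads to a proper face of that face. The expected number of boundary moves is hence at most $2M$, and the algorithm ends almost surely, at a vertex $V$. The walk is a bounded martingale, so given any initial part of it, the expectation of $V$ is the current model.

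For a move from $q$ to $q\pm z$, the average entropy decrease of unit $j$ is

$$J_j=H(q_j)-\tfrac12\big(H(q_j+z_j)+H(q_j-z_j)\big)=\sum_rq_{jr}\,g(z_{jr}/q_{jr}),$$

where for $|a|\le1$

$$g(a)=\frac{(1+a)\log(1+a)+(1-a)\log(1-a)}2=\sum_{l\ge1}\frac{a^{2l}}{2l(2l-1)}\le\frac{a^2}2(1+a^2).\tag{6}$$

The inequality holds because the coefficients with $l\ge2$ sum to $\log2-\frac12<\frac12$. We define the *waste* of a move along $y^{is}$ as $\sum_{j\ne i}J_j$.

**Lemma 3.** *Let $q^\circ$ be the model when line 5 is reached, and let $\Lambda$ be the total waste of the moves up to then. Every rounding $X$ of $V$ satisfies*

$$H(p)-H(X)\le\mathbb E\Lambda+\mathbb EH(q^\circ).$$

*Proof.* The claim depends on $X$ only through its distribution. We may hence generate $X$ from $V$ using fresh randomness. Given any initial part of the walk, the marginals of $X$ are then the current model.

Number the moves in lines 3–4 by $t=1,2,\dots$, and continue the sequence by moves with $z=0$. Let $\xi_t$ be the sign of move $t$. Let $Z_t$ be the history before this sign is drawn, including the choice of $(i,s)$.

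Given $Z_t$, unit $X_i$ has distribution $q_i$. Given also $\xi_t$, it has distribution $q_i+\xi_tz_i$. So, for a given value of $Z_t$, the mutual information between $\xi_t$ and $X_i$ equals $J_i$, and that between $\xi_t$ and $X$ is at least as large. Writing $J^{(t)}$ for this value $J_i$, we get

$$\mathbb EJ^{(t)}\le H(X\mid Z_t)-H(X\mid Z_t,\xi_t)\le H(X\mid Z_t)-H(X\mid Z_{t+1}).$$

Summing gives $\sum_t\mathbb EJ^{(t)}\le H(X)$. On the other hand, summing the decreases of all units over all moves gives, by bounded convergence,

$$H(p)-\mathbb EH(q^\circ)=\sum_t\mathbb EJ^{(t)}+\mathbb E\Lambda .$$

Combining the two proves the lemma. ∎

**Proof of Theorem 1.** We have seen that $\mathbb EV=p$, so $X$ has marginals $p$ and (1) applies. We bound the two terms of Lemma 3.

*The waste.* A move in line 3 has $\|z\|\le\varepsilon$. By (6) its waste is at most $\|z\|^2\le\varepsilon^2$. Together these moves contribute at most $2M\varepsilon^2$ in expectation.

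Before a regular move, $q\pm\varepsilon y^{is}\in P$ for all $(i,s)$. Hence $z=\varepsilon^2y^{is}$ satisfies $|z_{jr}|\le\varepsilon q_{jr}$. Outside unit $i$, the vectors $y^{is}$ and $y^{is}-v^{is}$ agree. By (6), the waste is at most

$$\tfrac12(1+\varepsilon^2)\,\varepsilon^4\,\|v^{is}-y^{is}\|^2 .$$

By (3), its average over the $M$ pairs is at most $(1+\varepsilon^2)hk/2$. There are at most $(\ell+h+3)/h$ rounds, and so

$$\mathbb E\Lambda\le\frac k2(1+\varepsilon^2)(\ell+h+3)+2M\varepsilon^2.\tag{7}$$

*The remaining entropy.* Besides $G$ and $H$, we track

$$R(q)=\sum_{j,r}\big(q_{jr}-q_{jr}^{3/2}\big),\qquad0\le R(q)\le G(q).$$

All three functions are concave, so no part of the walk increases their expectations. Let $q'$ be the outcome of a regular move from a given $q$.

The average of $G(q\pm z)$ is $G(q)-\sum_{j,r}z_{jr}^2$. Applying (4) with $w_{jr}=q_{jr}$ gives

$$\mathbb EG(q')-k\le(1-h)\big(G(q)-k\big).$$

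After the first $\lceil\ell/h\rceil$ rounds we therefore have

$$\mathbb ER\le\mathbb EG\le k+e^{-\ell}G(p)\le2k.\tag{8}$$

Next, for $|a|\le1$ we have

$$\tfrac12\big((1+a)^{3/2}+(1-a)^{3/2}\big)\ge1+\tfrac38a^2,$$

since the left side is even and has second derivative at least $\frac34$. The average of $R(q\pm z)$ is hence at most $R(q)-\frac38\sum_{j,r}z_{jr}^2/\sqrt{q_{jr}}$. Applying (4) with $w_{jr}=\sqrt{q_{jr}}$ gives

$$\mathbb ER(q')\le R(q)-\frac{3h}8\Big(\sum_{j,r}\sqrt{q_{jr}}\,(1-q_{jr})-k\Big)\le R(q)-\frac{3h}8\big(H(q)-k\big).\tag{9}$$

The last step uses $\log(1/a)\le(1-a)/\sqrt a$ for $0<a\le1$, which is $u\le\sinh u$ for $a=e^{-2u}$.

We sum (9) over the last $3/h$ rounds. Before each regular move the expected entropy is at least $\mathbb EH(q^\circ)$. Together with (8), this gives

$$0\le\mathbb ER(q^\circ)\le2k-\tfrac98\big(\mathbb EH(q^\circ)-k\big),$$

that is, $\mathbb EH(q^\circ)\le25k/9$.

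*The total.* Since $\ell\le M$ and $\varepsilon=1/(3M)$, we have $h\le\frac1{81}$, $\ \varepsilon^2(\ell+h+3)\le\frac59$, and $2M\varepsilon^2\le\frac29k$. By Lemma 3 and (7),

$$H(p)-H(X)\le\frac{k\ell}2+k\Big(\frac32+\frac1{162}+\frac5{18}+\frac29+\frac{25}9\Big)\le\frac{k\ell}2+5k .$$

Finally, the expected number of moves is $O(M^5(\ell+1))$. For each move we find $K_q$ from the tight constraints, the projections by linear algebra, and $t(q,y)$ by a ratio test. ∎

**Proof of Theorem 2.** We use two known bounds. Any $k$ or fewer vectors in $[-1,1]^k$ can be given signs such that their signed sum has maximum norm at most $C\sqrt k$ (Spencer 1985), and such signs can be found in expected polynomial time (Lovett and Meka 2015). If the vectors have $\ell_1$-norm at most $\omega$, we can achieve $2\omega$ in polynomial time (Beck and Fiala 1981). So we can achieve $\delta-1$.

Apply Theorem 1 to the polytope of models $q$ with $\Phi(q)=\Phi(p)$. By Lemma 1 it has rank at most $k$, and $V$ has at most $2k$ fractional entries. Choose the least $b$ with $2^b\ge2k$. In each unit, order the states and replace every cumulative sum $a$ by $2^{-b}\lfloor2^ba+u\rfloor$, using one uniform $u\in[0,1)$. This preserves expectations and leaves the entries 0 and 1 unchanged. It changes any other entry by at most $2^{-b}$, and hence each statistic by at most 1.

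For $l=b,\dots,1$ we now proceed as follows. All entries are multiples of $2^{-l}$. Each unit has an even number of odd multiples, which we pair up. Supports never grow, so by Lemma 1 there are at most $k$ pairs $(i;s,r)$. Choose signs for the vectors $\phi_i(s)-\phi_i(r)$ as above, and multiply them all by one fresh fair sign. For each pair, move mass $2^{-l}$ from $r$ to $s$ if its sign is positive, and from $s$ to $r$ otherwise. This preserves expectations, makes all entries multiples of $2^{-l+1}$, and changes each statistic by at most $2^{-l}(\delta-1)$.

The outcome is a rounding $X$ of $V$ with total error at most $\delta$. Theorem 1 bounds its divergence. ∎

**Proof of Theorem 3.** Let $\rho=\lceil\frac N2\log\frac{2k}\gamma\rceil$, and draw independent samples $Y_{i1},\dots,Y_{i\rho}$ from each $p_i$. Given $Y$, apply Theorem 2 to the state sets $\{1,\dots,\rho\}$, the uniform model, and the statistics $s\mapsto\phi_i(Y_{is})$. This gives indices $\sigma_1,\dots,\sigma_N$, and we return $X_i=Y_{i\sigma_i}$.

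Given $Y$, each $\sigma_i$ is uniform, so $X_i\sim p_i$. Let $\sigma'$ be uniform on $\{1,\dots,\rho\}^N$ and independent of $Y$. By the chain rule, the divergence of $(Y,\sigma)$ from $(Y,\sigma')$ is at most $L_k(N)$. Selecting the samples by $\sigma'$ gives a dataset with distribution $p$. The data processing inequality now gives $KL(X\,\|\,p)\le L_k(N)$.

The vector $\Phi(X)$ is within $\delta$ of $\rho^{-1}\sum_{i,s}\phi_i(Y_{is})$ in every coordinate. By Hoeffding's inequality, a given coordinate of the latter differs from that of $\Phi(p)$ by more than 1 with probability at most $2e^{-2\rho/N}\le\gamma/k$. A union bound completes the proof. ∎

**Proof of Theorem 4.** Write the cell values as $\pm1$, and let $x(Z)$ be the sum of $x$ over a set $Z$ of cells. Let $h_0,\dots,h_{r-1}$ be the rows of an $r$-by-$r$ Hadamard matrix, with $h_0$ all ones. We start with an $r$-by-1 block on which $D=h_1$. As tiles we take the whole block, and for each $j\ge2$ the cells where $h_j=1$.

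We then double the block repeatedly, until it is $n$-by-$m$. A doubling appends a negated copy of all rows, or of all columns. The block always has rank one as a sign matrix, so before a doubling it splits into at most four rectangles on which $D$ is constant. For each such rectangle $Z$, with copy $Z'$, we add the tile $Z\cup Z'$. This gives at most $r+4\log_2(nm)$ tiles, and $D$ sums to zero on each.

Let $x$ be as in the theorem, so that $|x(T)|\le2\tau$ for every tile $T$. Let $\kappa$ be the average of the cellwise product of $x$ and $D$ over the current block.

On the first block, $|h_j\cdot x|\le6\tau$ for all $j\ne1$, while $\sum_j(h_j\cdot x)^2=r^2$. Hence $|\kappa|\ge\kappa^2\ge1-36\tau^2/r$.

Now consider the doubling of a block of area $a$. Since $D$ has opposite signs on $Z$ and $Z'$, their contributions to the sum of products differ by $|x(Z)+x(Z')|\le2\tau$. So $\kappa$ changes by at most $8\tau/(2a)$. Over $a=r,2r,4r,\dots$, these changes add up to at most $8\tau/r\le8\tau^2/r$.

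In the end $|\kappa|\ge1-44\tau^2/r$. The fraction of cells in which $x$ differs from the nearer of $D$ and $-D$ is $(1-|\kappa|)/2$. ∎

**Proof of Theorem 5.** Apply Theorem 1 to the Maximum Entropy model in $P(\mathcal A)$. By Lemma 1, a rounding $X$ agrees with $V$ on all but at most $k$ units, and so it fits $\mathcal A$. Hence $c(\mathcal A)\ge H(X)\ge H(\mathcal A)-L_k(N)$.

For the upper bound, fix a set of $k$ units. Let $\Omega$ be the set of assignments to the other units that extend to a model in $P(\mathcal A)$. If $\Omega$ is not empty, choose one extension for each assignment, and let $\bar q\in P(\mathcal A)$ be their average. By subadditivity, $\log|\Omega|\le H(\bar q)\le H(\mathcal A)$. There are at most $(eN/k)^k$ sets of $k$ units, and at most $A^k$ ways to fill each. This proves the first claim.

The errors $c(\mathcal A)-H(\mathcal A)$ thus lie in a common interval of length $\theta$. Replacing $H$ by $c$ changes the numerator of (2) by some $\alpha$ with $|\alpha|\le2\theta$, and the denominator by some $\beta$ with $|\beta|\le\theta$. Adding statistics does not increase $H$, so $0\le d\le2$. Therefore

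$$|d_\#-d|=\frac{|\alpha-d\beta|}{I+\beta}\le\frac{4\theta}{I-\theta}.\qquad∎$$

**Proof of Theorem 6.** We identify a model with its vector of edge probabilities, and write $\partial W$ for the set of edges leaving a vertex set $W$. By Corollary 33.2a of Schrijver (2003), $P$ is defined by $0\le x\le1$, the degree equations, and

$$\sum_{e\in\partial W\setminus F}x_e+\sum_{e\in F}(1-x_e)\ge1\qquad\text{for all }W\text{ and }F\subseteq\partial W\text{ with }|F|+\sum_{u\in W}f(u)\text{ odd}.\tag{10}$$

Fix $q\in P$, and a vertex $x^0$ of the smallest face that contains $q$. For $x$ in the unit cube, put $z_e=|x_e-x^0_e|$, which is affine in $x$. Define

$$\sigma_x(W)=\sum_{e\in\partial W}z_e-2\max_{e\in\partial W}z_e,$$

where an empty maximum is 0.

The number of edges of $x^0$ in $\partial W$ has the parity of $\sum_{u\in W}f(u)$. So every $F$ that differs from $x^0$ in exactly one edge of $\partial W$ occurs in (10). Together these inequalities state that $\sigma_x(W)\ge0$. All other inequalities (10) are strict at $x^0$, and hence at $q$. So, near $q$, we may replace (10) by $\sigma_x\ge0$.

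Two sets *cross* if they intersect and neither contains the other. We use two standard facts on uncrossing (Jain 2001; Vazirani 2001, Chap. 23).

1. The sum $\sigma_x(W)+\sigma_x(Y)$ is at least the smaller of $\sigma_x(W\cap Y)+\sigma_x(W\cup Y)$ and $\sigma_x(W\setminus Y)+\sigma_x(Y\setminus W)$. Indeed, a cut function satisfies both inequalities, and the largest weight in a cut satisfies the reverse of at least one.
2. If $W$ crosses a member $Y$ of a laminar family, then each of these four sets crosses fewer members of the family than $W$ does.

Let $\mathcal F$ be a maximal laminar family of non-empty sets $Y$ with $\sigma_q(Y)=0$. It has fewer than $2n$ members. Consider points $x\in q+E_q$ near $q$ that satisfy the $n$ degree equations. For each $Y\in\mathcal F$ with $\partial Y\ne\emptyset$, take an edge $e\in\partial Y$ that maximises $z_e$ at $q$, and require also

$$\sum_{e'\in\partial Y}z_{e'}=2z_e .$$

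Since $z\ge0$, this linear equation implies $\sigma_x(Y)=0$.

Suppose that $\sigma_x(W)<0$ for some $W$, and choose such a $W$ that crosses the fewest members of $\mathcal F$. As $x$ is near $q$, we have $\sigma_q(W)=0$. Since $W$ is non-empty and not in $\mathcal F$, it crosses some $Y\in\mathcal F$. By the first fact, $\sigma_x$ is negative on one of the four derived sets. By the second fact, this contradicts the choice of $W$.

So all these points $x$ lie in $P$. We imposed at most $3n$ linear equations, all of which hold at $q$, and hence $\dim E_q-\dim K_q\le3n$. Finally, $G(p)=2\sum_ep_e(1-p_e)\le n\bar f$, and Theorem 1 with $k=3n$ gives the entropy bound. ∎
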